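# Acceleration under Greedy Selection: The Deterministic Complexity Exponent for $M$ Smooth Minimizer Constraints with Known Optimal Values Is $2-\Theta(1/M)$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many methods for bilevel variational inequalities keep, at each step, only the lower level constraint with the largest residual. We ask how far such methods can be accelerated when the constraints are $M\ge2$ convex minimization problems on a Hilbert space, with $L$-Lipschitz gradients, known optimal values and a common solution within distance $R$. One oracle call returns the index, value and gradient of the selected function. Put $K=LR/\varepsilon\ge2$. We give a deterministic algorithm that makes all gradient norms at most $\varepsilon$ in $O(M\ln(MK)K^{2-1/(4M)})$ calls, even if an adversary selects the violated constraint. In infinite dimensions, every deterministic method that sees only the largest gradients needs $c_MK^{2-600/M}$ calls, and $cK^2/\ln^4K$ calls once $M\ge2\log_2K$. For a strongly monotone, Lipschitz upper level, we obtain a strongly convergent method whose lower level residual after $N$ calls is $O(N^{-1/2-1/(16M)})$.

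**Keywords:** bilevel variational inequality; common minimizer; greedy selection; inertial term; oracle complexity

## 1. Introduction

A bilevel variational inequality picks one point out of the solution set of another problem. Let $H$ be a real Hilbert space, $F:H\to H$ a mapping, and $f_1,\dots,f_M:H\to\mathbb R$ convex functions with $L$-Lipschitz gradients. We consider the problem

$$\text{find }\bar x\in\Omega\text{ such that }\langle F(\bar x),x-\bar x\rangle\ge0\quad\forall x\in\Omega,\tag{1}$$

where $\Omega$ is the solution set of the lower level problem

$$\text{find }x^*\in H\text{ such that }f_j(x^*)=\min f_j,\quad j=1,\dots,M.\tag{2}$$

Yimer, Kumam, Gebrie and Wangkeeree [1] solve (1), and a more general problem with fixed point constraints, by computing one step for each constraint and retaining the longest. For (2), this retains the gradient of largest norm. They add an inertial term to gain speed and prove strong convergence, but give no rate. How much speed can inertia, or any other device, gain after this selection?

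Greedy selection goes back to the relaxation method [2,3]; see [4,5] for recent convergence results. Suppose that $\operatorname{dist}(x_0,\Omega)\le R$ and put $K=LR/\varepsilon$. Plain greedy gradient steps reach $\max_j\|\nabla f_j(x)\|\le\varepsilon$ in $K^2$ steps. This order is optimal if about $K^2$ constraints are allowed, by the classical construction in [6].

For fixed $M$, other oracles lower the exponent from $2$ to $1$. If all gradients are available, Nesterov's method [7] applied to $\sum_jf_j$ needs $O(\sqrt MK)$ rounds. The case in which the method chooses the index is treated in [8]. Selection by largest *value* gives a subgradient of the convex function $\max_jf_j$, and Lin and Zhang [9], building on Zhang and Sra [10], accelerate with $O(M)$ such calls per step. These results do not cover selection by largest *gradient*, which need not give a subgradient of any fixed convex function. To our knowledge, nothing between the exponents $1$ and $2$ was known for that rule.

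We prove that, when the optimal values are known and $H$ is infinite-dimensional, the number $N$ of calls needed by the best deterministic method satisfies

$$c_MK^{2-600/M}\le N\le CM\ln(MK)\,K^{2-1/(4M)}.$$

Thus polynomial acceleration is possible for every fixed $M$, but the gain in the exponent has order exactly $1/M$. Logarithmically many constraints already reduce the gain to a polylogarithmic factor. The upper bound holds for every rule that selects a violated constraint. The lower bounds hold however ties are broken.

Several ingredients are borrowed. Our query points have the form used in accelerated level methods [9,11]. Lemma 4 combines relaxation steps with Shor's space dilation [12]; for cutting planes that adapt to low-dimensional structure, see also [13]. Lemma 5 is a labeling lemma in the style of Scarf [14]. The lower bounds use the resisting oracle of [6], smoothing as in [15], and, in Example 1, the binary intervals of [16].

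## 2. Preliminary

We write $d_S$ for the distance to a set $S$, and $|w|$ for the sum of the entries of a nonnegative vector $w$. The letters $c,C$ denote positive absolute constants, and $c_M,C_M$ depend only on $M$.

**Lemma 1** ([17]). *Let $f$ be convex with $1$-Lipschitz gradient, and let $f(x^*)=\min f=0$. For $u,y\in H$ and $g=\nabla f(y)$,*

$$\tfrac12\|g\|^2\le f(y)\le\tfrac12\|y-x^*\|^2,\qquad\langle g,y-x^*\rangle\ge\|g\|^2,$$

$$0\le f(u)-f(y)-\langle g,u-y\rangle\le\tfrac12\|u-y\|^2.$$

**Lemma 2** ([17,18]). *Let $\psi$ be a finite convex function on a Euclidean space.*

(i) *Its Moreau envelope $f(y)=\min_z\{\psi(z)+\frac12\|y-z\|^2\}$ is convex with $1$-Lipschitz gradient. Moreover, $g=\nabla f(y)$ if and only if $g\in\partial\psi(y-g)$.*

(ii) *If $\psi$ is the maximum of finitely many finite convex functions and of a compact family of affine functions, then $\partial\psi(z)$ is the convex hull of the subdifferentials of the functions active at $z$.*

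**Lemma 3** (Gilbert–Varshamov). *There are at least $e^{m/8}$ words in $\{0,1\}^m$ with pairwise Hamming distance at least $m/4$.*

**Proof.** The balls of radius $m/4$ around a maximal such family cover the cube. By Hoeffding's inequality, each has at most $2^me^{-m/8}$ points. □

**Definition 1** (Cutting procedure). *Fix $K,\gamma,A>0$ and an integer $d\ge1$, and put $\alpha^{-1}=6d\ln(2+\gamma^2A^2)$. Start with $z=0$ and $Q=I$. On receiving $a\ne0$, put $\sigma=\langle Q^{-1}a,a\rangle^{1/2}$.*

- *If $\sigma\le2/\gamma$, set $z\leftarrow z-Q^{-1}a/\sigma^2$ (a relaxation).*
- *Otherwise set $z\leftarrow z-\alpha KQ^{-1}a/\sigma$ and then $Q\leftarrow Q+\alpha\sigma^{-2}a\otimes a$ (a dilation).*

**Lemma 4.** *Let $\|x^*\|\le K$ and let $V_*$ be a subspace of dimension at most $d$. Suppose that the procedure receives finitely many vectors, each of which satisfies, for the current $z$,*

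$$\langle a,z-x^*\rangle\ge1,\qquad\|a\|\le A,\qquad\operatorname{dist}(a,V_*)\le1/\gamma.$$

*Then their number is at most $12K^2/\gamma^2+\alpha^{-2}$, and $\|z-x^*\|\le2K$ throughout.*

**Proof.** Let $T$ be the number of dilations and $X=\alpha T$. Restrict $Q$ to a finite-dimensional space containing $V_*$ and all received vectors. A dilation multiplies $\det Q$ by $1+\alpha$, and $\alpha\le1$, so $\ln\det Q\ge X\ln2$.

Apply Hadamard's inequality in an orthonormal basis adapted to $V_*$. Since $\sigma^{-2}\le\gamma^2/4$ at dilations,

$$\ln\det Q\le d\ln\Big(1+\frac{X\gamma^2A^2}{4d}\Big)+\frac X4\le d\ln(1+\gamma^2A^2)+\frac X2.$$

Hence $X\le\alpha^{-1}$, that is, $T\le\alpha^{-2}$.

Let $\Phi=\langle Q(z-x^*),z-x^*\rangle$, initially at most $K^2$. A relaxation decreases $\Phi$ by at least $\sigma^{-2}\ge\gamma^2/4$. At a dilation, put $\eta=\langle a,z-x^*\rangle/\sigma\in[0,\sqrt\Phi]$. If $\Phi\le4K^2$, the change in $\Phi$ is

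$$-2\alpha K\eta+\alpha^2K^2+\alpha(\eta-\alpha K)^2\le\alpha\eta(\eta-2K)+2\alpha^2K^2\le2\alpha^2K^2.$$

By induction, $\|z-x^*\|^2\le\Phi\le3K^2$ throughout, and there are at most $12K^2/\gamma^2$ relaxations. □

**Lemma 5.** *Let $0<\omega<1$, $\ell>0$ and*

$$W=\{\omega e^{i\ell}:i=0,1,\dots,\lceil\ell^{-1}\ln(1/\omega)\rceil\}^M.$$

*Give each $w\in W$ a label in $\{1,\dots,M\}$ and a real number $v^w$. Then there is $w\in W$ such that each index $j$ satisfies one of the following:*

(a) *some $w(j)\in W$ has label $j$, $v^{w(j)}\le v^w$, and $w\le e^{2\ell}w(j)$ coordinatewise;*

(b) *$w_j\le e^{2\ell}\omega|w|$.*

**Proof.** The relatively open sets

$$U_w=\{\pi:\ |\ln w_j-\ln\max\{\pi_j,\omega\}|<\ell\ \text{ for all }j\}$$

cover the probability simplex in $\mathbb R^M$. Take a subordinate partition of unity $(\varphi_w)$, and let $\delta_w$ be the vertex given by the label of $w$. By Brouwer's theorem, $\pi\mapsto\sum_w\varphi_w(\pi)\delta_w$ has a fixed point $\pi$.

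For each $j$ with $\pi_j>0$, there is $w(j)$ with label $j$ and $\pi\in U_{w(j)}$. Among these, choose $w$ with the largest $v^w$. Then (a) holds when $\pi_j>0$. When $\pi_j=0$, we have $w_j\le e^\ell\omega$ and $|w|\ge e^{-\ell}$, which gives (b). □

## 3. Main Result

Let $M\ge2$ and $K=LR/\varepsilon\ge2$. We impose the following conditions.

**(A1)** Each $f_j:H\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and satisfies $\min f_j=0$.

**(A2)** There is $x^*\in\Omega$ with $\|x^*-x_0\|\le R$.

The normalization in (A1) expresses that the optimal values are known. A point $y$ is an *$\varepsilon$-solution* if $\max_j\|\nabla f_j(y)\|\le\varepsilon$.

**Definition 2.** *At a query $y$, a* greedy oracle *returns $(j,f_j(y),\nabla f_j(y))$ for an index maximizing $\|\nabla f_j(y)\|$. A* violation oracle *accepts $y$ if it is an $\varepsilon$-solution. Otherwise it returns such a triple for an arbitrary index with $\|\nabla f_j(y)\|>\varepsilon$, which may depend on the whole history.*

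A greedy oracle provides a violation oracle. By translation and scaling, we assume until the end of the proof of Theorem 1 that $x_0=0$, $L=\varepsilon=1$ and $R=K$.

A pair $(p,c)\in H\times\mathbb R$ represents the function $q(u)=c+\|u-p\|^2$. An oracle answer at $y$ with gradient $g$ gives the pair

$$\big(y-g/2,\ f_j(y)-\|g\|^2/4\big),\tag{3}$$

whose function equals $f_j(y)$ at $y$. For each weight $w\in W$ and each $j$, the algorithm stores a pair $(p_j^w,c_j^w)$ with function $q_j^w$. We write

$$x^w=\frac1{|w|}\sum_jw_jp_j^w,\qquad r_j^w=q_j^w(x^w),\qquad v^w=\sum_jw_jr_j^w=\min_u\sum_jw_jq_j^w(u).$$

---

**Algorithm 1: Accelerated Algorithm for an Arbitrary Selection Rule**

**Initialization:** Set

- **(C1)** $\omega=1/(600MK^2)$, $\tau=40M\ln(1/\omega)K^{-1/(4M)}$ and $\ell=\tau/(20M)$;
- **(C2)** $W$ as in Lemma 5, $D=\#W$ and $\rho=\sqrt{D/(4\tau)}$;
- **(C3)** $s=\tau/(M+\tau)$, $\theta=1/(128s\rho^2)$ and $E=\lceil2048D\rho^2\ln(4K^2)\rceil$.

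If $\tau>1/2$, iterate $y\leftarrow y-g$ from $y=0$, with $g$ the returned gradient, until the oracle accepts. Otherwise set every stored pair to $(0,K^2)$, and start the cutting procedure with $\gamma=\rho/2$, $A=24K$ and $d=ME$.

**Step 1.** Begin a *sweep*. Let $V=\operatorname{span}\{x^w-p_j^w:w\in W,\ j\le M\}$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Erase all labels. Set $G=0$, $t=0$ and $\zeta=z$.

**Step 2.** If every weight has a label, go to Step 5. Otherwise take the first unlabeled $w$ and query
$$y=x^w+\tau(\zeta-x^w).$$
Stop if $y$ is accepted. Otherwise let $(j,f_j(y),g)$ be the answer.

**Step 3.** If $f_j(y)\le(1-\tau)r_j^w+\tau/8$, give $w$ the label $j$, record $\zeta$ and the pair (3) at $w$, and go to Step 2.

**Step 4.** Otherwise set $G\leftarrow G+g$, $t\leftarrow t+1$ and $\zeta=z-\Pi G/(4\tau)$. If $t<D$ and $\|\zeta-z\|\le\rho$, go to Step 2. If not, pass
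$$a=\frac{8G}{t+\|\Pi G\|^2/\tau}$$
to the cutting procedure and go to Step 1.

**Step 5.** Find $w$ as in Lemma 5 by finite search. If $j$ satisfies (a), let $\zeta_j$ and $(p_j',c_j')$ be the data recorded at $w(j)$. Otherwise put $w(j)=w$, $\zeta_j=z$ and $(p_j',c_j')=(p_j^w,c_j^w)$. For all $j$, compute
$$(\hat p_j,\hat c_j)=\frac{(p_j',c_j')+\tau\,(p_j^{w(j)},c_j^{w(j)})+\sum_{i\ne j}(p_j^{w(i)},c_j^{w(i)})}{M+\tau}.$$
Replace each $(p_j^w,c_j^w)$ by $(1-\theta)(p_j^w,c_j^w)+\theta(\hat p_j,\hat c_j)$, and go to Step 1.

---

**Remark 1.** *The inertial term is $\tau(\zeta-x^w)$. The oracle can withhold the gradients needed to minimize any one weighted sum of the $f_j$. The algorithm therefore follows all weights in $W$, and Lemma 5 finds one for which the answers suffice.*

**Remark 2.** *Suppose $\tau\le1/2$. Then $K^{1/(4M)}\ge4$, so each coordinate of $W$ takes at most $\frac12K^{1/(4M)}+2\le K^{1/(4M)}$ values. Consequently*

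$$2^M\le D\le K^{1/4},\quad\frac M\tau\le K^{1/8},\quad\rho\le K,\quad\theta=\frac{M+\tau}{32D}\le\frac12,\quad e^{2\ell}\le1+\frac\tau{8M}.$$

Call a pair *valid for $j$* if $f_j\le q$ on $H$, $\frac14\le c\le\frac92K^2$ and $\|p-x^*\|\le3K$.

**Lemma 6.** *The pair $(0,K^2)$ is valid for every $j$. The pair (3) is valid for the returned index if $\|y-x^*\|\le3K$. Convex combinations of pairs valid for $j$ are valid for $j$.*

**Proof.** The first claim follows from $f_j(u)\le\frac12\|u-x^*\|^2\le K^2+\|u\|^2$.

For (3), we have $q(u)=f_j(y)+\langle g,u-y\rangle+\|u-y\|^2\ge f_j(u)$. Lemma 1 also gives $\frac14<\frac14\|g\|^2\le c\le\frac92K^2$ and $\|p-x^*\|\le\|y-x^*\|$.

If $(p,c)=\sum_i\lambda_i(p_i,c_i)$ is a convex combination of valid pairs, then

$$f_j(u)\le\sum_i\lambda_if_j(p_i+u-p)\le c+\|u-p\|^2.$$

The remaining conditions are convex. □

Call a sweep *regular* if, at its start, all stored pairs are valid and $\|z-x^*\|\le2K$. Since $\rho\le K$, each query of a regular sweep satisfies $\|y-x^*\|\le3K$, and hence $\|g\|\le3K$.

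**Lemma 7.** *If a regular sweep ends in Step 4, then*

$$\langle a,z-x^*\rangle\ge1,\qquad\|a\|\le24K,\qquad\|\Pi a\|\le2/\rho.$$

**Proof.** Consider an answer that fails the test in Step 3. Put $\lambda(u)=f_j(y)+\langle g,u-y\rangle$ and $e=x^w-p_j^w\in V$. Evaluating $\lambda\le q_j^w$ at $x^w+g/2-e$ gives

$$\lambda(x^w)\le r_j^w-\tfrac14\|g-2e\|^2\le r_j^w-\tfrac14\|\Pi g\|^2.$$

We also have $f_j(y)=(1-\tau)\lambda(x^w)+\tau\lambda(\zeta)$ and $\lambda(x^*)\le0$. The failed test and $\tau\le1/2$ therefore imply

$$\langle g,\zeta-x^*\rangle\ge\lambda(\zeta)\ge\frac18+\frac{\|\Pi g\|^2}{8\tau}.$$

Substituting $\zeta=z-\Pi G/(4\tau)$, with $G$ taken before its update, we get

$$\langle g,z-x^*\rangle\ge\frac18+\frac{\|\Pi(G+g)\|^2-\|\Pi G\|^2}{8\tau}.$$

Summing over the failed tests proves the first claim. The second follows from $\|G\|\le3Kt$.

If the sweep ends with $t=D$, the arithmetic–geometric mean inequality gives $\|\Pi a\|\le4\sqrt{\tau/D}=2/\rho$. Otherwise $\|\Pi G\|>4\tau\rho$, and $\|\Pi a\|\le8\tau/\|\Pi G\|<2/\rho$. □

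**Lemma 8.** *If a regular sweep ends in Step 5, the new pairs are valid, and $v^w$ is multiplied by at most $1-1/(2048\rho^2)$.*

**Proof.** Validity follows from Lemma 6. Write $v$ for the old value of $v^w$, so that $v\ge|w|/4$. Put $y_j=(1-\tau)x^{w(j)}+\tau\zeta_j$. Then

$$q_j'(y_j)\le(1-\tau)r_j^{w(j)}+\tau b_j,$$

where $b_j=1/8$ in case (a), by Step 3. In the other case, convexity gives the same inequality with $b_j=q_j^w(z)\le30K^2$. By (b) and Remark 2,

$$\sum_jw_jb_j\le\frac{|w|}8+30K^2Me^{2\ell}\omega|w|\le\frac{3|w|}{16}\le\frac{3v}4.\tag{4}$$

Define

$$\hat x=\frac{\tau z+\sum_ix^{w(i)}}{M+\tau},\qquad h_j=s(\zeta_j-z).$$

Then $h_j\in V^\perp$, $\|h_j\|\le s\rho$, and

$$\hat x+h_j=\frac{y_j+\tau x^{w(j)}+\sum_{i\ne j}x^{w(i)}}{M+\tau}.$$

The function $c+\|u-p\|^2$ is jointly convex in $(u,p,c)$. Hence

$$\hat q_j(\hat x+h_j)\le\frac{\sum_ir_j^{w(i)}+\tau b_j}{M+\tau}.$$

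For each $i$, Lemma 5 gives $\sum_jw_jr_j^{w(i)}\le e^{2\ell}v^{w(i)}\le e^{2\ell}v$. Together with (4), this yields

$$\sum_jw_j\hat q_j(\hat x+h_j)\le\frac{Me^{2\ell}+3\tau/4}{M+\tau}\,v\le\Big(1-\frac s8\Big)v.\tag{5}$$

It remains to remove the displacements $h_j$. Put $e_j=x^w-p_j^w$ and $\hat e_j=\hat x+h_j-\hat p_j$. Since $e_j\perp h_j$ and $\theta\le1/2$,

$$\begin{aligned}\|(1-\theta)e_j+\theta\hat e_j-\theta h_j\|^2&=(1-\theta)\|e_j\|^2+\theta\|\hat e_j\|^2-\theta(1-\theta)\|\hat e_j-e_j\|^2\\&\qquad-2\theta^2\langle\hat e_j-e_j,h_j\rangle+\theta^2\|h_j\|^2\\&\le(1-\theta)\|e_j\|^2+\theta\|\hat e_j\|^2+2\theta^2\|h_j\|^2.\end{aligned}$$

Evaluate the new weighted sum at $(1-\theta)x^w+\theta\hat x$. By (5) and $|w|\le4v$, its value is at most

$$\Big(1-\frac{\theta s}8+8\theta^2s^2\rho^2\Big)v=\Big(1-\frac1{2048\rho^2}\Big)v.\qquad\square$$

**Theorem 1.** *Assume (A1) and (A2). With any violation oracle, Algorithm 1 finds an $\varepsilon$-solution after at most*

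$$CM\ln(MK)\,K^{2-1/(4M)}\tag{6}$$

*calls. All queries lie within distance $4R$ of $x_0$.*

**Proof.** *Case 1: $\tau>1/2$.* By Lemma 1, each step decreases $\|y-x^*\|^2$ by at least $\|g\|^2>1$. There are at most $K^2+1\le4\tau K^2$ calls, which is within (6).

*Case 2: $\tau\le1/2$.* The first sweep is regular. Consider any initial sequence of regular sweeps. Each $v^w$ starts at $K^2|w|$ and remains at least $|w|/4$. By Lemma 8, at most $E$ of these sweeps end in Step 5.

Initially $V=\{0\}$, and Step 5 changes only $M$ of its generators. Thus all the spaces $V$ used so far lie in one subspace of dimension at most $ME$. By Lemma 7, Lemma 4 applies. It follows that the next sweep is regular, and so all sweeps are.

Lemma 4 now bounds the number of sweeps by $E+48K^2/\rho^2+\alpha^{-2}+1$. Each makes at most $2D$ calls. Remark 2 gives $ME=O(K^{5/8}\ln K)$ and $\alpha^{-2}=O(K^{5/4}\ln^4K)$, with absolute constants. The number of calls is therefore at most

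$$384\tau K^2+O(K^{3/2}\ln^4K),$$

which is within (6). The algorithm stops only when a query is accepted.

In both cases $\|y-x^*\|\le3K$ for every query, which proves the last claim. □

The order $1/M$ of the gain cannot be improved. The next theorem is proved in Section 5.

**Theorem 2.** *Let $H$ be infinite-dimensional. A deterministic method that uses a greedy oracle and finds an $\varepsilon$-solution of every problem satisfying (A1) and (A2) makes, in the worst case, at least*

(i) *$c\min\{2^M,\ K^2/\ln^4K\}$ calls, and*

(ii) *$c_MK^{2-600/M}$ calls.*

*This remains true if the oracle reports all $M$ function values and every gradient of maximal norm, with its index.*

Access to the upper level does not help, since one may take $F(x)=x-x_0$.

## 4. Applications

Let $F$ be $\beta$-strongly monotone and $\kappa$-Lipschitz, and let $0<\mu<\min\{2\beta/\kappa^2,1/(2\beta)\}$. We use the following special case of [1, Corollary 1]. If $\Omega\neq\emptyset$ and $g_n$ is a gradient of largest norm at $w_n$, then the iteration

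$$t_n=w_n-\frac{g_n}{2L},\qquad w_{n+1}=t_n-\frac{\mu}{n+1}F(t_n)\tag{7}$$

converges strongly to the solution $\bar x$ of (1).

**Corollary 1.** *Assume (A1) and $\Omega\ne\emptyset$, and let $F$ be as above. There is a deterministic method using a greedy oracle, without knowledge of $R$, whose outputs converge strongly to $\bar x$. Its latest output $x$ after $N$ calls satisfies*

$$\max_j\|\nabla f_j(x)\|=O\big(N^{-1/2-1/(16M)}\big),$$

*with a constant depending on the problem.*

**Proof.** At stage $n$, compute $w_n$ by (7) and put $\varepsilon_n=2^{-n}$. Run Algorithm 1 from $w_n$ with accuracy $\varepsilon_n$ and $R=2^i\varepsilon_n/L$, for $i=1,2,\dots$. Abandon a run if it exceeds (6), leaves the ball of radius $4R$ about $w_n$, or reaches an undefined step. Output the first accepted point $x_n$.

By Theorem 1, a run succeeds whenever $R\ge\|w_n-\bar x\|$. Hence

$$\|x_n-w_n\|\le8\max\{\varepsilon_n/L,\ \|w_n-\bar x\|\}\to0,$$

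and $x_n\to\bar x$. The first $n+1$ stages use $O(n2^{n(2-1/(4M))})$ calls. The rate follows from $(2-\frac1{4M})(\frac12+\frac1{16M})<1$. □

For closed convex sets $C_j$, the functions $f_j=\frac12d_{C_j}^2$ satisfy (A1) with $L=1$. One projection gives both the value and the gradient.

**Corollary 2.** *Let closed convex sets $C_1,\dots,C_M$ have a common point within distance $R$ of $x_0$, and let $K=R/\varepsilon\ge2$. In round $n$, a method proposes $y_n$. An adversary then chooses any index $j_n$ and reveals it, together with the projection of $y_n$ onto $C_{j_n}$. There is a deterministic method for which the number of rounds with $d_{C_{j_n}}(y_n)>\varepsilon$ is at most (6).*

**Proof.** Treat those rounds as answers of a violation oracle to Algorithm 1, and repeat the current query in all other rounds. □

**Corollary 3.** *Assume (A1) and (A2), and suppose that $L\,d_\Omega(x)\le\chi\max_j\|\nabla f_j(x)\|$ on $H$ for a known $\chi\ge1$. With any violation oracle, a point with $d_\Omega(x)\le2^{-n}R$ can be found in $O(nM\ln(M\chi)\chi^{2-1/(4M)})$ calls.*

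**Proof.** A run with $K=2\chi$ halves the bound on the distance to $\Omega$. Repeat it $n$ times. □

## 5. Worst-Case Examples

We construct problems in which each call reveals at most one new coordinate. Let

$$\Sigma=\{u\in\mathbb R^n:1\ge u_1\ge\dots\ge u_n\ge0\},\qquad u_0=1,\qquad\mathbf 1=(1,\dots,1).$$

**Definition 3.** *A* chain *of length $n\ge2$ and width $B\ge1$ consists of finitely many finite nonempty families $\mathcal P_j$ of affine functions on $\mathbb R^n$. We call $j$ a* color *and $P\in\mathcal P_j$ a* piece. *Each piece has an* end *$e(P)\in\{0,\dots,n\}$ and depends only on $u_1,\dots,u_{e(P)}$. We require:*

(i) *$P(\mathbf 1)\le0$ and $\|\nabla P\|_1\le B$ for every piece;*

(ii) *if $1\le k<n$, $u\in\Sigma$ and $u_k=0$, then some color $j$ has a piece $P$ with $e(P)\le k$ and*
$$P(u)\ge10+\max\big(\{0\}\cup\{P'(u):P'\in\mathcal P_j,\ e(P')>k\}\big).$$

**Lemma 9.** *Suppose that there is a chain of length $n$ and width $B$ with at most $M-1$ colors. If $K\ge24B^2\sqrt n$, then every method in Theorem 2 needs at least $n-1$ calls.*

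**Proof.** By scaling, take $x_0=0$, $L=1$, $\varepsilon=1/2$ and $R=K/2$. Put

$$\Theta=12B^2,\qquad\xi=\frac1B,\qquad\nu=\frac\xi{5n(B+2)},$$

so that $(B+2)/\Theta\le\xi/4$. Give $\mathbb R^n\times\mathbb R$ the Hilbert norm $\|(u,t)\|^2=\Theta^2\|u\|_2^2+t^2$. Gradients and distances below refer to this norm.

Let $C_0=\Sigma\times\{0\}$ and $f_0=\frac12d_{C_0}^2$. For each color $j$, let $C_j$ be the epigraph of

$$u\mapsto\max_{P\in\mathcal P_j}P(u)+\frac1n\sum_{i=1}^n(u_i-\xi)_+-1.$$

A *cut* of color $j$ is a function

$$A(u,t)=P(u)+\frac1n\sum_{i=1}^n\phi_i(u_i-\xi)-1-t,\qquad P\in\operatorname{conv}\mathcal P_j,\quad\phi\in[0,1]^n.$$

It satisfies $1\le\|\nabla A\|\le2$ and is nonpositive on $C_j$. Hence $\hat A=A/\|\nabla A\|\le d_{C_j}$.

Call the cut *good* if, for some $l\in\{1,\dots,n\}$, $P$ is a convex combination of pieces with end at most $l$, and either $l=1$ or $\phi_{l-1}=1$. The good cuts form a compact family. Let $f_j$ be the Moreau envelope of

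$$\psi_j=\max\Big\{(1-\nu)d_{C_j},\ \max_{A\text{ good}}\hat A\Big\}.$$

Then $0\le\psi_j\le d_{C_j}$ and $\|\nabla f_j\|\le1$. Add zero functions to obtain $M$ functions in all. They satisfy (A1) and vanish at $(\mathbf 1,0)$, whose norm is $\Theta\sqrt n\le R$.

Let $E_k=\{(u,t):u_i=0\text{ for }i\ge k\}$.

*Claim. If $Y\in E_k$ and $1\le k<n$, then the largest gradient norm at $Y$ is at least $1$, and every gradient of largest norm lies in $E_{k+1}$.*

Let $(\bar u,0)$ be the projection of $Y$ onto $C_0$. Setting a tail of coordinates to zero preserves $\Sigma$, so $\bar u_k=0$ and $\nabla f_0(Y)\in E_k$. This proves the claim if $d_{C_0}(Y)>1$.

Suppose now that $d_{C_0}(Y)\le1$. Pieces are at most $B$ on $\Sigma$, so $d_{C_j}(Y)\le B+1$ for every color.

We first find a gradient of norm $1$. Let $l\le k$ be the first positive index with $\bar u_l<2\xi$. Obtain $u'$ from $\bar u$ by setting the coordinates $i\ge l$ to zero. Let $j$ be the color that Definition 3(ii) gives for $u'$ and $l$, and let $Z=(u'',t'')$ be the projection of $Y$ onto $C_j$.

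We have $\|u''-\bar u\|_\infty\le\xi/4$, so each piece changes by at most $3$ between $u'$ and $u''$. Therefore all pieces of color $j$ that are maximal at $u''$ have end at most $l$. Also $t''\ge6$, whence $d_{C_j}(Y)\ge5$. If $l>1$, then $u''_{l-1}>\xi$.

It follows that the unit normal $g=(Y-Z)/d_{C_j}(Y)$ equals $\nabla\hat A$ for a good cut with $A(Z)=0$. At $Y-g$ we have $\hat A=d_{C_j}$, so this cut is active in $\psi_j$. Lemma 2(i) gives $\nabla f_j(Y)=g$.

Next let $j$ be any color for which $g=\nabla f_j(Y)$ has norm $1$, and now put $Z=Y-g$. By Lemma 2 and strict convexity of the unit ball, $g=\nabla\hat A$ for a good cut that is active at $Z$. In particular,

$$0\le(1-\nu)d_{C_j}(Z)\le\hat A(Z)\le d_{C_j}(Z)\le B+2.$$

Suppose that $\phi_i>0$ for some $i\ge k$. Let $A'$ be the cut with $\phi_i$ replaced by $0$. The $i$th coordinate of $Z$ is at most $1/\Theta\le\xi/4$, so

$$A'(Z)\ge A(Z)+\frac{3\phi_i\xi}{4n},\qquad\|\nabla A'\|\le\|\nabla A\|+\frac{\phi_i}{n\Theta}.$$

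These inequalities give

$$\hat A'(Z)\ge\hat A(Z)+\frac{\phi_i\xi}{4n}.$$

If $\phi_i<1$, then $A'$ is good, contrary to the activity of $\hat A$. If $\phi_i=1$, then $\hat A'\le d_{C_j}$ gives $\nu(B+2)\ge\xi/(4n)$, contrary to the choice of $\nu$.

Thus $\phi_i=0$ for all $i\ge k$. Since $A$ is good, its pieces have end at most $k$, and so $g\in E_{k+1}$. The claim is proved.

Finally, run the method on the functions $f_j\circ U^*$, where the linear isometry $U$ into $H$ is built during the run. Choose the image of the $t$-axis first. When the $k$th query $y_k$ arrives, choose the image of the $u_k$-axis orthogonal to $y_1,\dots,y_k$ and to all earlier images.

All later images are also orthogonal to $y_k$, so $U^*y_k\in E_k$. By the claim, the answer is determined by the images already chosen. Treat the output as one more query, and complete $U$ orthogonally to all queries. None of the first $n-1$ queries is an $\varepsilon$-solution, so $n-2$ calls do not suffice. □

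At least one call is always necessary, since no point is an $\varepsilon$-solution for both functions $\frac L2\|x-x_0\pm Re\|^2$, where $\|e\|=1$. After decreasing the constants, it therefore suffices to prove Theorem 2 for large $K$, and to prove part (ii) for $M>300$.

**Example 1** (Proof of Theorem 2(i)). Let $n=2^r$. For $1\le j\le r$, color $j$ consists of the pieces

$$P_p(u)=10r\,(u_{p-2^{j-1}}-u_p),\qquad e(P_p)=p,$$

where $p<n$ is an odd multiple of $2^{j-1}$. Definition 3(i) holds with $B=20r$.

Let $u\in\Sigma$ and $u_k=0$. Deleting the lowest nonzero binary digit repeatedly leads from $k$ to $0$ in at most $r$ steps. The corresponding pieces sum to $10r$, so one of them satisfies $P_p(u)\ge10$.

If its color is $j$, then $p\le k<p+2^{j-1}$. Every piece of that color with end above $k$ involves only coordinates with index at least $p+2^{j-1}$, and so vanishes at $u$. Thus Definition 3(ii) holds.

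Apply Lemma 9 with the largest $r\le M-1$ such that $9600r^22^{r/2}\le K$. This proves part (i). □

**Example 2** (Proof of Theorem 2(ii)). Example 1 spends a new color at each scale. We now use a code to reuse the same colors at all scales.

Put $m=\lfloor(M-1)/2\rfloor$ and take $b=\lceil e^{m/8}\rceil$ words from Lemma 3. The $2m$ colors are the pairs (position, bit). Let $S_c$ be the set of $m$ colors that agree with word $c$. Exactly $m$ colors lie outside $S_c$, and

$$\#(S_{c'}\setminus S_c)\ge m/4\qquad(c'\ne c).\tag{8}$$

We define finite families $\mathcal A_j^r\subset[0,8^r]^{b^r}$, starting from $\mathcal A_j^0=\{0\}$. Divide the $b^r$ indices into $b^{r-1}$ consecutive blocks, and write $(i,c)$ for position $c$ of block $i$. Regard each $a\in\mathcal A_j^{r-1}$ as a vector that is constant on blocks. The family $\mathcal A_j^r$ contains all these vectors. In addition, for each block $i$ and each $a\in\mathcal A_j^{r-1}$ with $a=0$ or $a_i>0$, it contains the vector that

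- agrees with $a$ on the blocks before $i$;
- has entry $8^r$ at $(i,c)$ if $j\in S_c$, and $0$ otherwise;
- vanishes after block $i$.

For $x\ge0$, put

$$T_j^r(x)=\max_{a\in\mathcal A_j^r}\langle a,x\rangle,\qquad O_{j,k}^r(x)=\max\{\langle a,x\rangle:a\in\mathcal A_j^r,\ a=0\text{ or }a_k>0\}.$$

We show by induction that, whenever $1\le k\le b^r$ and $x$ is supported on indices below $k$,

$$\Delta:=\max_j\big(T_j^r(x)-O_{j,k}^r(x)\big)\ge10^{-r}|x|.\tag{9}$$

For $r=0$ we have $x=0$. For $r\ge1$, write $k=(i,c)$. Let $\sigma$ be the mass of $x$ in block $i$. Let $x'\in\mathbb R^{b^{r-1}}$ list the masses of the blocks before $i$, with all other entries zero.

A vector of $\mathcal A_j^r$ that is positive at $k$ agrees, before block $i$, with a vector admitted in $O^{r-1}_{j,i}$. Its entries in block $i$ are at most $8^r$, and at most $8^{r-1}$ if $j\notin S_c$. Hence

$$O_{j,k}^r(x)\le O_{j,i}^{r-1}(x')+\begin{cases}8^r\sigma,&j\in S_c,\\8^{r-1}\sigma,&j\notin S_c.\end{cases}\tag{10}$$

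Since $T_j^r(x)\ge T_j^{r-1}(x')$, induction and (10) give

$$\Delta\ge10^{1-r}(|x|-\sigma)-8^r\sigma.\tag{11}$$

By (8) and averaging, some $j\notin S_c$ satisfies $\sum_{c':\,j\in S_{c'}}x_{(i,c')}\ge\sigma/4$. The vectors added for block $i$ then show that

$$T_j^r(x)\ge O_{j,i}^{r-1}(x')+8^r\sigma/4.$$

By (10), $\Delta\ge8^{r-1}\sigma$. Combining this with (11),

$$10^{1-r}|x|\le\Delta+9\cdot8^{r-1}\sigma\le10\Delta,$$

which proves (9).

Now fix $r\ge1$, $n=b^r$ and $J=r(b+1)$. Each level of the construction adds at most $b+1$ jumps. With $a_{n+1}=0$, every $a\in\mathcal A_j^r$ therefore has at most $J$ indices $i\le n$ with $a_i\ne a_{i+1}$.

Enlarge each family by including the truncation $(a_1,\dots,a_k,0,\dots,0)$ whenever $a_{k+1}=0$. The enlarged family is closed under this operation and has the same bound on jumps. Let $\iota(a)\le J$ be the number of maximal intervals in the support of $a$. Define

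$$P_a(u)=10(J+1)10^r\sum_{i=1}^na_i(u_{i-1}-u_i)-10\,\iota(a).$$

Its end is the last index in the support of $a$, or $0$ if $a=0$. Definition 3(i) holds with $B=10J(J+1)80^r$.

To check (ii), let $u\in\Sigma$ and $u_k=0$ with $k<n$. The vector $x_i=u_{i-1}-u_i$ has mass $1$ and is supported below $k+1$. Take the color $j$ from (9) for the index $k+1$, and put

$$O=10(J+1)10^rO_{j,k+1}^r(x)\ge0.$$

A vector attaining $T_j^r(x)$ vanishes at $k+1$. By (9), its truncation gives a piece with value at least $O+10$. Let $P$ have the largest value at $u$ among the pieces of color $j$ with end at most $k$. Then $P(u)\ge O+10$.

Consider a piece $P_a$ of this color with end above $k$. If $a_{k+1}>0$, then $P_a(u)\le O$. If $a_{k+1}=0$, truncation at $k$ preserves $\langle a,x\rangle$ and decreases $\iota(a)$. In both cases $P(u)\ge P_a(u)+10$, so we have a chain.

Finally, $4\ln80<18$ and $\ln b\ge(M-2)/16$. For $M>300$ it follows that

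$$(24B^2\sqrt n)^2\le C_Me^{18r}n\le C_Mn^{1+300/M}.$$

Choose the largest $r$ for which the right side is at most $K^2$. Lemma 9 gives at least $c_MK^{2/(1+300/M)}\ge c_MK^{2-600/M}$ calls. □

**Remark 3.** *The proof of Lemma 9 gives, at each $Y\in E_k$, a set $C_j$ (possibly $C_0$) at distance more than $1$, such that the projection of $Y$ onto it lies in $E_{k+1}$. Hence, for large $K$, both lower bounds also hold for deterministic methods in Corollary 2 when $H$ is infinite-dimensional.*

## 6. Conclusions

For $M$ smooth convex minimizer constraints with known optimal values, the deterministic, dimension-free complexity of greedy selection has exponent $2-\Theta(1/M)$. Acceleration is possible for each fixed $M$, and it is compatible with strong convergence to the bilevel solution. For large $M$, however, retaining only the largest gradient forfeits almost all of the acceleration that the full set of gradients would allow.

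The results count oracle calls only. Algorithm 1 has very large constants and is not proposed for practical use. We have not determined the exact exponent: the constants $1/4$ and $600$ are far apart, and the exponent stated in Theorem 2(ii) exceeds $1$ only for $M>600$. We also leave open an upper bound that uses no function values, and lower bounds for general randomized methods.
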